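# Maximizing Circle of Trust by Dropping the Heaviest Groups: An Elementary Proof of the PTAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A message posted in an Online Social Network (OSN) can be passed on to people for whom it was not intended. The *Maximum Circle of Trust* problem asks which friends should receive a post so that its expected audience is largest while each unwanted target learns it with at most a prescribed probability. For two-hop propagation and at most a constant number $\kappa$ of targets, Shen, Syu, Nguyen and Thai gave a *Polynomial-Time Approximation Scheme* (PTAS) based on linear programming. For fixed $\varepsilon\in(0,1)$, it achieves ratio $1-\varepsilon$ with $O(S_n^{\lceil\kappa/\varepsilon\rceil})$ operations, where $S_n$ is the number of friends.

We give a short, self-contained proof of the same guarantee and the same operation bound, using a different algorithm. Linear programming appears in neither the algorithm nor its analysis. The main step is a pigeonhole argument: pack the low-value friends of an optimal circle into a few groups, and drop the heaviest group for each target. What remains can be rounded and handled by the textbook knapsack table.

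**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Online Social Networks, Circle of Trust, Multidimensional Knapsack, Approximation Schemes

## 1. INTRODUCTION

An OSN lets a user choose who sees a post, but not what those readers say afterwards. Suppose that Dana has accepted a new job and would like to tell her friends before her manager finds out. Hiding the post from the manager is not enough, since a mutual friend may mention the news. Dana has to leave some friends out, and she would like to lose as little of her audience as possible.

Shen, Syu, Nguyen and Thai [10] formalized this trade-off as the *Maximum Circle of Trust* (MCT) problem. Their central approximation result concerns *Bounded-2-MCT*, where the message travels at most two hops and there are at most $\kappa$ unwanted targets. It states that this problem has a PTAS [10, Theorem 4], with ratio $1-\varepsilon$ and running time $O(S_n^{\lceil\kappa/\varepsilon\rceil})$ [10, Lemmas 6 and 7]. This is the theorem that we reprove. We do not revisit their hardness results or their fully polynomial scheme for one target.

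Bounded-2-MCT is a multidimensional knapsack problem, for which two kinds of proof are known. The first guesses the most valuable items and rounds an optimal vertex of a linear program (LP). This argument is brief because it leaves the main work to an LP solver. The second creates spare capacity and then uses dynamic programming. Its existing versions obtain the spare capacity from an LP vertex [1] or from a greedy ordering by value per unit weight [6]. We follow the second route and obtain the spare capacity by counting.

Our contributions are as follows:

- We give a complete proof of the PTAS for Bounded-2-MCT that invokes no outside result. It needs no LP, no ordering of the friends and no rounding of the objective. A single threshold determines which friends are guessed, how the others are grouped and how much is lost.
- We retain the bound of $O(S_n^{\lceil\kappa/\varepsilon\rceil})$ arithmetic operations for every fixed $\kappa\ge1$ and $\varepsilon\in(0,1)$. For rational inputs the algorithm uses exact rational arithmetic and runs in polynomial bit time, although the knapsack weights are logarithms.

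Section 2 recalls the model and the problem. Section 3 contains the algorithm and the whole proof. Section 4 compares it with earlier proofs and credits the ideas it uses, and Section 5 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 ISM Propagation Model

In the *Independent Sharing-Mention* (ISM) model of [10], each link $(u,v)$ of a directed graph has a sharing probability $a_{uv}$ and a mention probability $p_{uv}$. Different links act independently, and a missing link has probability zero.

A source $s$ has unwanted targets $t_1,\dots,t_k$ and never informs them directly. Let $N$ be the set of the other friends of $s$, and let $S_n=|N|$. The source posts to a *circle* $C\subseteq N$. A friend $i\in C$ sees the post with probability $a_i:=a_{si}$, and then mentions it to $t_j$ with probability $p_{it_j}$. Put $q_{ij}=a_ip_{it_j}$.

The only routes to $t_j$ within two hops are the paths $s\to i\to t_j$ with $i\in C$, and no two of them share a link. Hence $t_j$ learns the message with probability $1-\prod_{i\in C}(1-q_{ij})$.

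### 2.2 Problem Definition

**PROBLEM 1 (BOUNDED-2-MCT).** *Given the probabilities above, with $1\le k\le\kappa$ for a constant $\kappa$, and thresholds $\tau_1,\dots,\tau_k\in[0,1)$, call a circle $C$ feasible if*

$$1-\prod_{i\in C}(1-q_{ij})\le\tau_j\qquad(j=1,\dots,k).$$

*Find a feasible circle of maximum visibility $a(C)=\sum_{i\in C}a_i$.*

We write $\pi^*$ for the optimal visibility. The proof uses only that $a_i\ge0$ and $q_{ij}\in[0,1]$, and no relation between these numbers.

## 3. BOUNDED-2-MCT PROBLEM

### 3.1 Knapsack Formulation

A friend with $q_{ij}=1$ for some $j$ belongs to no feasible circle, so we delete all such friends from $N$. Let $n\le S_n$ friends remain. We assume $n\ge1$, since otherwise the empty circle is optimal. As in [10], define nonnegative *weights* and *capacities* by

$$w_{ij}=-\ln(1-q_{ij}),\qquad c_j=-\ln(1-\tau_j),$$

and write $w_j(C)=\sum_{i\in C}w_{ij}$. Then $C$ is feasible exactly when $w_j(C)\le c_j$ for all $j$. In particular, subsets of feasible circles are feasible.

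### 3.2 PTAS Algorithm for Bounded-2-MCT

Fix $\varepsilon\in(0,1)$ and set

$$m=\lceil k/\varepsilon\rceil,\qquad Q=2mn.$$

Note that $m>k$. The algorithm tries every feasible set $\Omega$ of fewer than $m-k$ friends. It divides each remaining capacity $d_j=c_j-w_j(\Omega)$ into $Q$ units and rounds the weights up to whole units. That is, for $i\in N\setminus\Omega$,

$$r_{ij}=\text{the least } r\in\{0,\dots,Q\}\text{ with } Qw_{ij}\le r\,d_j, \tag{1}$$

and $r_{ij}=Q+1$ if there is no such $r$. We say that $R\subseteq N\setminus\Omega$ *fits* $\Omega$ if $\sum_{i\in R}r_{ij}\le Q$ for all $j$.

The standard knapsack table finds a fitting set of maximum visibility. Number the friends outside $\Omega$ as $1,2,\dots$, and let $r_i=(r_{i1},\dots,r_{ik})$. For $b\in\{0,\dots,Q\}^k$, let $F_i(b)$ be the largest visibility of a subset of the first $i$ friends whose rounded weight is at most $b$ in every coordinate. Then $F_0(b)=0$. According to whether friend $i$ is used,

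$$F_i(b)=\max\{F_{i-1}(b),\ a_i+F_{i-1}(b-r_i)\}, \tag{2}$$

where the second option is present only if $r_i\le b$. Tracing back from $b=(Q,\dots,Q)$ in the last row gives the required set.

```
Input : a Bounded-2-MCT instance and ε ∈ (0,1)
Output: a circle of trust C
C ← ∅
foreach feasible Ω ⊆ N with |Ω| < m − k do
    round the weights by (1)
    R_Ω ← a set of maximum visibility that fits Ω, found by (2)
    if a(Ω ∪ R_Ω) > a(C) then C ← Ω ∪ R_Ω
end
return C
```

**Algorithm 1: PTAS for Bounded-2-MCT**

We first record what the rounding preserves.

**LEMMA 1.** *Let $\Omega$ be feasible and let $R\subseteq N\setminus\Omega$.*

*(a) If $R$ fits $\Omega$, then $\Omega\cup R$ is feasible.*

*(b) If $R=\{i\}$ and $\Omega\cup R$ is feasible, then $R$ fits $\Omega$.*

*(c) If $w_j(R)\le(1-\frac1{2m})d_j$ for all $j$, then $R$ fits $\Omega$.*

PROOF. (a) Every $i\in R$ has $r_{ij}\le Q$, so (1) gives $Qw_j(R)\le d_j\sum_{i\in R}r_{ij}\le Qd_j$.

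(b) Here $w_{ij}\le d_j$, so $r=Q$ satisfies the inequality in (1).

(c) If $d_j=0$, then $w_{ij}=0$ and $r_{ij}=0$ for all $i\in R$. Otherwise $r_{ij}=\lceil Qw_{ij}/d_j\rceil$ for all $i\in R$, and

$$\sum_{i\in R}r_{ij}\le Q\Big(1-\frac1{2m}\Big)+n=Q.\qquad\square$$

The next lemma supplies the spare capacity required in (c). It is used only in the analysis.

**LEMMA 2.** *Let $\theta\ge0$, and let $S\subseteq N$ satisfy $a(S)\le m\theta$ and $a_i\le\theta$ for all $i\in S$. Then some $R\subseteq S$ satisfies*

$$a(R)\ge a(S)-k\theta\qquad\text{and}\qquad w_j(R)\le\Big(1-\frac1{2m}\Big)w_j(S)\quad\text{for all }j.$$

PROOF. We may assume $S\ne\emptyset$. Partition $S$ into as few groups of visibility at most $\theta$ as possible; the singletons show that such a partition exists. Any two groups together have visibility above $\theta$, or they could be merged. Hence there are fewer than $2m$ groups, since $m$ disjoint pairs of groups would give $a(S)>m\theta$.

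For each $j$, choose a group of largest weight $w_j$. Its weight is at least $w_j(S)/(2m)$. Let $R$ be what remains of $S$ after dropping the chosen groups. At most $k$ groups are dropped, and each has visibility at most $\theta$. $\square$

We can now establish the approximation ratio and the running time.

**LEMMA 3.** *Algorithm 1 returns a feasible circle of visibility at least $(1-\varepsilon)\pi^*$.*

PROOF. The output is feasible by Lemma 1(a). Let $C^*$ be an optimal circle, and put

$$\theta=\pi^*/m,\qquad L=\{i\in C^*: a_i>\theta\}.$$

We have $(m-k)\theta=(1-k/m)\pi^*\ge(1-\varepsilon)\pi^*$. Since $R_\Omega$ is a best fitting set, it suffices to exhibit a set $\Omega$ tried by the algorithm and a set $R$ that fits it, with $a(\Omega\cup R)\ge(m-k)\theta$.

*Case 1: $|L|\ge m-k$.* Let $\Omega$ consist of $m-k-1$ members of $L$, and let $R$ consist of one more. Then $R$ fits $\Omega$ by Lemma 1(b), and $a(\Omega\cup R)\ge(m-k)\theta$.

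*Case 2: $|L|<m-k$.* Let $\Omega=L$, and obtain $R$ by applying Lemma 2 to $S=C^*\setminus L$. Feasibility of $C^*$ gives $w_j(S)\le d_j$, so $R$ fits $\Omega$ by Lemma 1(c). Moreover, $a(\Omega\cup R)\ge\pi^*-k\theta=(m-k)\theta$. $\square$

**LEMMA 4.** *For fixed $\kappa$ and $\varepsilon$, Algorithm 1 can be implemented with $O(S_n^{\lceil\kappa/\varepsilon\rceil})$ arithmetic operations and comparisons. For rational inputs, all numbers involved are rationals of polynomial bit length.*

PROOF. There are $O(n^{m-k-1})$ sets $\Omega$. For each, the table (2) has at most $(n+1)(Q+1)^k=O(n^{k+1})$ entries, and each entry costs $O(1)$ operations.

No logarithm has to be evaluated. Put $\rho_j=(1-\tau_j)/\prod_{i\in\Omega}(1-q_{ij})$, which equals $e^{-d_j}$. Then $\Omega$ is feasible exactly when $\rho_j\le1$ for all $j$, and the inequality in (1) is equivalent to

$$\rho_j^{\,r}\le(1-q_{ij})^Q.$$

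Forming these powers by repeated multiplication and trying every $r$ costs $O(knQ)=O(n^2)$ operations, which is within $O(n^{k+1})$. The total is therefore $O(n^{m-k-1}\cdot n^{k+1})=O(n^m)$, where $n\le S_n$ and $m\le\lceil\kappa/\varepsilon\rceil$.

Apart from integers of polynomial magnitude, each number formed is a sum of at most $n$ values $a_i$, or a product of $O(mQ)$ factors of the form $(1-q_{ij})^{\pm1}$ or $1-\tau_j$. For rational inputs, these have polynomial bit length. $\square$

Lemmas 3 and 4 together give the theorem.

**THEOREM 1.** *Algorithm 1 is a PTAS for Bounded-2-MCT. For every fixed $\kappa\ge1$ and $\varepsilon\in(0,1)$, on instances with at most $\kappa$ unwanted targets, it finds a feasible circle of visibility at least $(1-\varepsilon)\pi^*$ using $O(S_n^{\lceil\kappa/\varepsilon\rceil})$ arithmetic operations and comparisons. On rational inputs it runs in polynomial bit time.*

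## 4. RELATED WORK

**Proofs by linear programming.** Approximation schemes for knapsack with $k$ constraints go back to Chandra, Hirschberg and Wong [3] and to Frieze and Clarke [5]. Caprara, Kellerer, Pferschy and Pisinger [2] reached time $O(n^{\lceil k/\varepsilon\rceil-k})$, and the scheme in [10] follows the same pattern. The shortest accounts we know are those of Pritchard [9, Section 2] and of Bringmann, Kulik and Węgrzycki [1, Section 1.2].

These accounts rely on an efficient algorithm for an optimal LP vertex, and on the fact that a vertex has at most $k$ fractional coordinates. The time bounds in [2] and [10] use the linear-time solver of Megiddo and Tamir [8]. For Bounded-2-MCT, the LP also has logarithms as coefficients. In our proof, recursion (2) takes the place of the solver, and Lemma 2 takes the place of the vertex argument.

**Proofs by spare capacity.** The plan of guessing, creating spare capacity and solving a rounded instance is not ours. The closest earlier proofs are the following two.

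Grandoni and Zenklusen [6, Theorem 2] guess the $k/\varepsilon$ most valuable items, shrink the budgets, and call a scheme that may exceed budgets slightly. Their analysis discards items greedily by value per unit weight. For each constraint this loses both a fraction of the remaining value and one further item, and the two errors must be combined with that of the subroutine. Together with a knapsack table, their argument already gives a PTAS without linear programming. However, the guesses alone use up the exponent $k/\varepsilon$, so as stated it does not give the bound of Theorem 1.

Bringmann, Kulik and Węgrzycki [1, Section 3] give a simple scheme with time $n^{(k-1)/\varepsilon}(n/\varepsilon)^{O(k)}$. It uses an approximate dynamic program, and its slack-generating lemma is proved through an LP vertex. Their main algorithm adds meet in the middle and takes time $\widetilde O(n^{\lceil(k-1)/(2\varepsilon)\rceil}+n^k)$ for fixed $k\ge2$ and $\varepsilon$.

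Our change to this plan is Lemma 2 and its use with the single threshold $\pi^*/m$. There is only one source of loss, namely one group per target. Moreover, only $m-k-1$ friends need to be guessed, which pays exactly for the table. The aim is a simpler proof of the bound in [10], and we claim no speedup over [1] or [2].

**Other borrowed ideas.** Dyer [4] absorbs rounding errors by deleting the heaviest item of each constraint when counting knapsack solutions. Lemma 2 does the same with groups, which allows $O(n)$ units per constraint instead of order $n^2$. Kulik, Shachnai and Tamir [7] restore feasibility with the opposite choice, forming groups by weight and dropping one of least value. The bound on the number of groups is the folklore pairing argument from bin packing. Case 1 of Lemma 3 is related to the device of [2], also used in [10], that saves a factor of $n$ by considering a single extra item.

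## 5. CONCLUSION

We have given an elementary proof that the circle of trust problem, with two hops and a bounded number of unwanted targets, admits a PTAS within the operation bound of Shen et al. If an optimal circle has many valuable friends, a constant number of them already form a good solution. Otherwise all of its valuable friends can be guessed, and dropping one group of the others per target leaves enough room for rounding. The proof uses only nonnegativity and additivity, so the same approximation argument applies to 0–1 knapsack with any fixed number of constraints.
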